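# A SHARP FACTORIZATION SIZE FOR NEAREST CORRELATION MATRIX SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subproblem of the dual Riemannian ADMM of Wang, Hu, and Xia is a factorized nearest correlation matrix problem: minimize $\|YY^\intercal-G\|$ over $n\times p$ matrices with unit rows, where $G$ is symmetric with unit diagonal. We ask how large $p$ must be to exclude spurious local minimizers. If $G$ has $r$ positive eigenvalues, we prove that every local minimizer has rank at most $r$. Hence, for $p\ge r+1$, every local minimizer yields the nearest correlation matrix. The same holds for second-order critical points, apart from an explicit family of degenerate saddle points at $p=r+1$. The threshold is sharp for all $r\ge2$ and $n\ge5r-3$, and $r$ cannot in general be replaced by the rank of the solution. Near a strictly complementary KKT point and with a large penalty, however, the rank of the solution plus two suffices. The same argument shows that one extra dimension makes every second-order critical point of the unweighted complete-graph squared stress globally optimal.

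**Key words.** semidefinite programming, nearest correlation matrix, Burer-Monteiro factorization, oblique manifold, spurious local minimizer, squared stress

**AMS subject classifications.** Primary, 90C26; Secondary, 90C22, 90C30

## 1. Introduction.

This paper concerns the local minimizers of

$$\text{(NCM-}p)\qquad\begin{cases}\min\limits_{Y\in\mathbb R^{n\times p}}& f(Y):=\frac14\|YY^\intercal-G\|^2\\ \text{s.t.}&\operatorname{diag}(YY^\intercal)=1,\end{cases}$$

under the following standing assumption.

ASSUMPTION 1.1. *The matrix $G$ is real symmetric and $\operatorname{diag}(G)=1$.*

The diagonal condition is a normalization, since changing the diagonal of $G$ adds a constant to $f$. We do not assume $G\succeq0$.

(NCM-$p$) is the Burer-Monteiro factorization [3] of the nearest correlation matrix problem [7], and it is used for rank reduction in finance [6]. It is also the subproblem (Sub-$k$) of the dual Riemannian alternating direction method of multipliers (ADMM) that Wang, Hu, and Xia [11] designed for semidefinite programs (SDPs) with unit diagonal. Their algorithm may start from $p=2$, and it adds columns when an optimality certificate fails. This raises a question: *how many columns guarantee in advance that every local minimizer of the subproblem solves its convex counterpart?*

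For linear costs on the same manifold, Boumal, Voroninski, and Bandeira [2] showed that $p(p+1)/2>n$ suffices for almost all costs and that $p>n/2$ suffices for all costs. The second bound is tight [9]. For strongly convex costs, Zhang [12] obtained bounds proportional to the rank of the solution, but without equality constraints. For (NCM-$p$) itself there are tests that apply after a point has been computed [6, 8], and Benedetto and Fickus [1] showed that all local minimizers are global when $G=I$. On the convex side, Higham [7] proved that the rank of the nearest correlation matrix is at most $n_+(G)$, the number of positive eigenvalues of $G$.

The closest landscape results concern the squared stress, where the points lie in Euclidean space instead of on a sphere. For $n$ points in $\mathbb R^\ell$ with all distances known, spurious local minimizers can occur in dimension $\ell$ [5, 10]. Criscitiello, McRae, Rebjock, and Boumal [5] excluded them in a dimension of order $\sqrt{\ell n}$, and Criscitiello [4] showed that roughly doubling the dimension is enough.

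We prove the following.

• Every local minimizer of (NCM-$p$) has rank at most $n_+(G)$ (Theorem 3.1). Thus Higham's bound extends from the solution of the convex problem to all local minimizers of its factorizations. We also describe the second-order critical points that exceed the bound.

• Consequently, $p=n_+(G)+1$ excludes spurious local minimizers, for every $n$ and with no genericity or conditioning hypothesis (Theorem 4.1). One column fewer can fail even when $G$ is itself a correlation matrix (Proposition 4.2). A rank-one solution can coexist with a spurious local minimizer at $p=n/2$ (Proposition 4.3).

• Near a strictly complementary KKT point of rank $r$, and for a sufficiently large penalty, $r+2$ columns suffice for the ADMM subproblem. Outside an explicit exceptional case, $r+1$ columns suffice (Corollary 5.4).

• For the unweighted squared stress on the complete graph, dimension $\ell+1$ suffices (Theorem 6.1). This lowers the bound of [4], the best we know of, to the smallest possible.

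Section 2 recalls the optimality conditions. Section 3 proves the rank bound, and Section 4 derives the threshold and its sharpness. Sections 5 and 6 treat the ADMM subproblem and the squared stress. Section 7 lists open questions.

## 2. Notation and preliminaries.

We use the Euclidean norm for vectors and the Frobenius norm and inner product for matrices. The all-ones vector and matrix are $\mathbf 1$ and $J$. For a square matrix $B$, $\operatorname{Diag}(B)$ is its diagonal part. For a quadratic form $q$, $n_+(q)$ is the largest dimension of a subspace on which $q$ is positive definite. Composing a form with a linear map cannot increase $n_+$.

Let $\mathcal M:=\{S\succeq0\mid\operatorname{diag}(S)=1\}$ be the set of $n\times n$ correlation matrices, and let $\Pi(G)$ be the point of $\mathcal M$ nearest to $G$. The feasible set of (NCM-$p$) is the oblique manifold $\mathcal N_p$. We write the rows of $Y$ and $U$ as column vectors $y_i$ and $u_i$. A matrix $U$ is tangent to $\mathcal N_p$ at $Y$ if $u_i\perp y_i$ for all $i$.

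For $Y\in\mathcal N_p$, put

$$S:=YY^\intercal,\qquad F:=Y^\intercal Y,\qquad \Lambda:=\operatorname{Diag}((S-G)S),\qquad X:=S-G-\Lambda,$$

and let $\mu_1,\dots,\mu_n$ be the diagonal entries of $\Lambda$. Assumption 1.1 gives $X_{ii}=-\mu_i$.

Expand $f$ along the curve with rows $y_i+tu_i-\frac{t^2}2\|u_i\|^2y_i+O(t^3)$. The Riemannian gradient is $XY$, and the Riemannian Hessian is the form

$$\begin{aligned}Q(U)&=\langle U,XU\rangle+\tfrac12\|YU^\intercal+UY^\intercal\|^2\\&=\sum_iu_i^\intercal(F-\mu_iI)u_i+\sum_{i\ne j}\Big(X_{ij}\,u_i^\intercal u_j+(u_i^\intercal y_j)(y_i^\intercal u_j)\Big).\end{aligned}\tag{2.1}$$

We call $Y$ *stationary* if $XY=0$, and *second-order critical* if also $Q\ge0$ on the tangent space. Local minimizers are second-order critical. A local minimizer is *spurious* if it is not global.

The next lemma is standard. Part (ii) goes back to [8].

LEMMA 2.1.

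(i) *A matrix $S\in\mathcal M$ equals $\Pi(G)$ if and only if there is a diagonal $\Lambda$ such that $X=S-G-\Lambda$ satisfies $X\succeq0$ and $XS=0$. In that case $\Lambda=\operatorname{Diag}((S-G)S)$.*

(ii) *If $Y$ is second-order critical and $\operatorname{rank}Y<p$, then $YY^\intercal=\Pi(G)$.*

(iii) *If $Y$ is stationary, has rank $p$, and satisfies $Q(U)\ge c\|YU^\intercal+UY^\intercal\|^2$ for some $c>0$ and all tangent $U$, then $Y$ is a local minimizer.*

*Proof.* Part (i) states the KKT conditions; see [11, Lemma 3.3].

For (ii), take a unit vector $w$ with $Yw=0$. For any $x\in\mathbb R^n$, the matrix $U=xw^\intercal$ is tangent and $Q(U)=x^\intercal Xx$. So $X\succeq0$, and (i) applies.

For (iii), the equation $YU^\intercal+UY^\intercal=0$ forces $U=Y\Omega$ with $\Omega$ skew-symmetric. Hence $Q$ is positive definite on a complement of the tangent space to the orbit $\{YO\mid O^\intercal O=I\}$. So $Y$ minimizes $f$ on a small slice transversal to the orbit. The rotations of this slice cover a neighborhood of $Y$, and $f$ is invariant under them. ∎

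## 3. The rank of second-order critical points.

Call $G$ *exceptional* if there is a nonempty index set $K$, with $|K|$ divisible by three, such that

$$G_{ij}=0\quad(i\in K,\ j\notin K),\qquad G_{KK}=ss^\intercal\quad\text{for some }s\in\{\pm1\}^K.$$

THEOREM 3.1. *Let $Y$ be a second-order critical point of* (NCM-$p$). *If $\operatorname{rank}Y>n_+(G)$, then $G$ is exceptional, $\operatorname{rank}Y=n_+(G)+1$, and $Y$ is not a local minimizer.*

The proof looks at a row $i$ whose multiplier $\mu_i$ is largest. Moving this row alone shows that at most one eigenvalue of $F$ lies below $\mu_i$. The eigenvalues above $\mu_i$ give positive directions of $G$, and the coordinate vector $e_i$ gives one more. The remaining work concerns eigenvalues equal to $\mu_i$.

We need two lemmas. The first contains a parameter $\kappa$, which is zero here and positive in Section 6.

LEMMA 3.2. *Let $y_1,\dots,y_n$ span $\mathbb R^p$ and let $F=\sum_jy_jy_j^\intercal$. Let $\mu_1,\dots,\mu_n$ be real numbers with $\mu:=\max_j\mu_j>0$, and put*

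$$\Gamma:=\{j\mid\mu_j=\mu\},\qquad E:=\{w\mid Fw=\mu w,\ \ y_j^\intercal w=0\text{ for all }j\notin\Gamma\}.$$

*Suppose that*

$$u^\intercal(F-\mu I)u\ge0\quad\text{whenever }j\in\Gamma\text{ and }u\perp y_j.\tag{3.1}$$

*Fix $i\in\Gamma$ and $\kappa\ge0$, with $y_i\ne0$ or $\kappa>0$, and define on $\mathbb R^p\times\mathbb R$*

$$q(w,t):=\sum_j(\mu-\mu_j)(y_j^\intercal w-\kappa t)^2+\mu\,w^\intercal(F-\mu I)w+\|(F-\mu I)w+ty_i\|^2+\mu\kappa t^2.\tag{3.2}$$

*If $n_+(q)<p$, then $\dim E\ge2$, and $q$ is positive semidefinite with kernel $E\times\{0\}$.*

*Proof.* Let $W$ be spanned by the eigenvectors of $F$ with eigenvalue at least $\mu$. On $W\times\mathbb R$, all four terms of (3.2) are nonnegative. If they all vanish, the second gives $Fw=\mu w$, the last two then give $t=0$, and the first gives $w\in E$. Conversely, $q$ vanishes on $E\times\{0\}$. Therefore

$$n_+(q)\ge\dim W+1-\dim E.\tag{3.3}$$

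Suppose that $W\ne\mathbb R^p$. By (3.1), $F-\mu I$ has at most one negative eigenvalue, so $\dim W=p-1$. Let $v$ be an eigenvector for the negative eigenvalue. If $E$ contained some $w\ne0$, then $y_j^\intercal w\ne0$ for some $j$, necessarily in $\Gamma$. The vector

$$u=v-\frac{y_j^\intercal v}{y_j^\intercal w}\,w$$

would be orthogonal to $y_j$ and satisfy $u^\intercal(F-\mu I)u=v^\intercal(F-\mu I)v<0$, contrary to (3.1). So $E=\{0\}$, and (3.3) gives $n_+(q)\ge p$.

Thus $n_+(q)<p$ forces $W=\mathbb R^p$, and then (3.3) forces $\dim E\ge2$. ∎

LEMMA 3.3. *Let $Y$ be second-order critical for* (NCM-$p$), *and let $u\perp y_i$ be a unit vector with $Fu=\mu_iu$. For $j\ne i$, put $\alpha=u^\intercal y_j$ and $\beta=y_i^\intercal y_j$. If $\alpha=0$, then $X_{ij}=0$. If $\alpha\ne0$, then*

$$\beta\ne0,\qquad y_j=\alpha u+\beta y_i,\qquad X_{ij}=\alpha^2/\beta.$$

*Proof.* For $v\perp y_j$, formula (2.1) gives

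$$Q(e_iu^\intercal+t\,e_jv^\intercal)=2t\,(X_{ij}u+\alpha y_i)^\intercal v+O(t^2).$$

This is nonnegative for both signs of $t$, so $X_{ij}u+\alpha y_i=cy_j$ for some scalar $c$. Inner products with $u$ and $y_i$ give $X_{ij}=c\alpha$ and $\alpha=c\beta$. If $\alpha=0$, then $X_{ij}=0$. If $\alpha\ne0$, then $c$ and $\beta$ are nonzero, and the remaining assertions follow. ∎

*Proof of Theorem 3.1.* Rotate $Y$ so that its last $p-\operatorname{rank}Y$ columns vanish, and delete them. This preserves both second-order criticality and local minimality. We may therefore assume that $\operatorname{rank}Y=p>n_+(G)$.

*Step 1: reduction to the degenerate case.* Stationarity reads $GY=YF-\Lambda Y$. Hence

$$(Yw)^\intercal G(Yw)=\|Fw\|^2-\sum_j\mu_j(y_j^\intercal w)^2.$$

If all $\mu_j\le0$, this form is positive definite and $n_+(G)\ge p$. So $\mu:=\max_j\mu_j>0$. Define $\Gamma$ and $E$ as in Lemma 3.2. Taking $U=e_ju^\intercal$ in (2.1) gives (3.1).

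Fix $i\in\Gamma$ and put $x=Yw+te_i$. Since $G_{ii}=1$,

$$x^\intercal Gx=\|Fw\|^2-\sum_j\mu_j(y_j^\intercal w)^2+2t\,y_i^\intercal(F-\mu I)w+t^2.$$

Now use $\sum_j(y_j^\intercal w)^2=w^\intercal Fw$, $\|y_i\|=1$, and

$$F^2-\mu F=(F-\mu I)^2+\mu(F-\mu I).$$

They give

$$x^\intercal Gx=q(w,t)\qquad\text{with }\kappa=0.\tag{3.4}$$

So $n_+(q)\le n_+(G)<p$. By Lemma 3.2, $\dim E\ge2$, and $q$ is positive semidefinite with kernel $E\times\{0\}$.

*Step 2: $E$ is a plane that splits off.* Let $P\subseteq E$ be a plane. We claim that each row lies in $P$ or in $P^\perp$.

Suppose that $y_i\notin P^\perp$. Then $i\in\Gamma$, and the unit vector $u\in P$ orthogonal to $y_i$ is unique up to sign. Since the rows span $\mathbb R^p$, some $j$ has $u^\intercal y_j\ne0$, and again $j\in\Gamma$. Let $u'\in P$ be a unit vector orthogonal to $y_j$. Then $u'\ne\pm u$, so $u'^\intercal y_i\ne0$. Apply Lemma 3.3 at row $i$ with $u$, and at row $j$ with $u'$. It shows that both $u$ and $u'$ lie in the span of $y_i$ and $y_j$. This span is therefore $P$, which proves the claim.

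Put $K:=\{i\mid y_i\in P\}$, a nonempty subset of $\Gamma$. Suppose that $E$ contains a unit vector $v\perp P$. Choose $i\in K$, and choose $j$ with $v^\intercal y_j\ne0$. Lemma 3.3 gives $y_i^\intercal y_j\ne0$, so $y_j$ lies in neither $P$ nor $P^\perp$, a contradiction.

Thus $E=P$ and $n_+(q)=p-1$. It follows that $n_+(G)=p-1$.

*Step 3: $G$ is exceptional.* For $i\in K$, apply Lemma 3.3 with a unit vector $u\in P$ orthogonal to $y_i$. Recall that $G_{ij}=y_i^\intercal y_j-X_{ij}$ for $j\ne i$. For $j\notin K$ we obtain $G_{ij}=0$. For $j\in K$ we have $\alpha^2=1-\beta^2$, and so

$$\beta=y_i^\intercal y_j\ne0,\qquad G_{ij}=2\beta-1/\beta.\tag{3.5}$$

This formula includes the case $\beta=\pm1$.

The form $q$ is positive definite on $P^\perp\times\{0\}$, and $Yw$ vanishes on $K$ for $w\in P^\perp$. By (3.4), the block of $G$ complementary to $K$ has at least $p-2$ positive eigenvalues. Hence $n_+(G_{KK})\le1$.

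No $2\times2$ principal submatrix of $G_{KK}$ is then positive definite, so $|G_{ij}|\ge1$ for $i,j\in K$. By (3.5), either $|\beta|=1$ or $0<|\beta|\le1/2$. Thus distinct lines spanned by rows in $K$ meet at an angle of at least $60^\circ$ and are never perpendicular. In particular, there are at most three such lines.

Moreover, $\sum_{i\in K}y_iy_i^\intercal$ acts on $P$ as $\mu I$. This is impossible with one line or with two nonperpendicular lines. So there are three lines, at mutual angles of $60^\circ$. Their three projectors are linearly independent and sum to a multiple of the identity on $P$. Hence each line carries the same number $m$ of rows.

Choose signs $s_i$ so that the vectors $s_iy_i$, $i\in K$, are the vertices of an equilateral triangle, each repeated $m$ times. Then $s_is_jy_i^\intercal y_j\in\{1,-1/2\}$, and (3.5) gives $s_is_jG_{ij}=1$ in both cases. So $G$ is exceptional.

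*Step 4: $Y$ is not a local minimizer.* Fix $i\in K$ and rotate $y_i$ within $P$ through an angle $\theta$. Let $\theta_j\in\{0,\pm2\pi/3\}$ be the angle from the original $s_iy_i$ to $s_jy_j$. The part of $f$ that depends on $\theta$ is

$$\frac12\sum_{j\in K\setminus\{i\}}\big(1-\cos(\theta-\theta_j)\big)^2=\frac{9m}4-\frac12(1-\cos\theta)^2.$$

It is strictly smaller for small $\theta\ne0$ than for $\theta=0$. ∎

*Remark* 3.4. The exception does occur. Take $n=3$, $p=2$, $G=J$, and let the rows of $Y$ form an equilateral triangle. Then $F=\frac32I$, $\mu_i=\frac32$, and $X=-\frac32J$. So $XY=0$, and (2.1) vanishes on the tangent space. Here $\operatorname{rank}Y=2$ and $n_+(G)=1$.

## 4. The sharp factorization size.

We can now answer the question of the introduction.

THEOREM 4.1. *If $p\ge n_+(G)+1$, then every local minimizer $Y$ of* (NCM-$p$) *satisfies $YY^\intercal=\Pi(G)$. The same holds for every second-order critical point if, in addition, $G$ is not exceptional or $p\ge n_+(G)+2$.*

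*Proof.* In each case Theorem 3.1 gives $\operatorname{rank}Y<p$. Apply Lemma 2.1(ii). ∎

The extra column is necessary. Our example reflects one point across the span of a group of anchor points, an idea used for the squared stress in [5].

PROPOSITION 4.2. *For every $r\ge2$ and $n\ge5r-3$, there is a correlation matrix $G$ of rank $r$ for which* (NCM-$r$) *has a spurious local minimizer.*

*Proof.* Partition the indices into groups $K_1,\dots,K_r$, where $K_r=\{1,2\}$ and every other group has at least five elements. Put $G_{ij}=1$ if $i$ and $j$ share a group, and $G_{ij}=0$ otherwise. Then $G\in\mathcal M$ has rank $r$, so the minimum of $f$ is zero.

Take $y_j=e_a$ for $j\in K_a$ with $a<r$, and take $y_1=e_r$, $y_2=-e_r$. Then $f(Y)=2$. The matrix $X$ equals $-2J$ on $K_r\times K_r$ and vanishes elsewhere, so $XY=0$. For tangent $U$,

$$Q(U)=T(U)-2\|u_1+u_2\|^2,\qquad T(U):=\sum_{i<j}(u_i^\intercal y_j+y_i^\intercal u_j)^2.$$

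For $j\in K_a$ with $a<r$, the pairs $\{1,j\}$ and $\{2,j\}$ contribute to $T(U)$ the amount

$$(U_{1a}+U_{jr})^2+(U_{2a}-U_{jr})^2\ge\tfrac12(U_{1a}+U_{2a})^2.$$

Since $U_{1r}=U_{2r}=0$, summing gives $T(U)\ge\frac52\|u_1+u_2\|^2$. Thus

$$Q(U)\ge\tfrac15T(U)=\tfrac1{10}\|YU^\intercal+UY^\intercal\|^2,$$

and Lemma 2.1(iii) applies. ∎

Nor can $n_+(G)$ be replaced by $\operatorname{rank}\Pi(G)$. To see this, we adapt the axial construction of O'Carroll, Srinivas, and Vijayaraghavan [9] for linear costs.

PROPOSITION 4.3. *For every $p\ge2$ and $n=2p$, there is a matrix $G$ with $\Pi(G)=J$ for which* (NCM-$p$) *has a spurious local minimizer.*

*Proof.* Put $\tau=p+2$ and $M=(p-1)I_p-J_p$, and set

$$Y=\begin{bmatrix}I_p\\-I_p\end{bmatrix},\qquad N=\tau\begin{bmatrix}M&M\\M&M\end{bmatrix},\qquad G=YY^\intercal-N+\operatorname{Diag}(N).$$

Since $NY=0$, we have $X=N$, and $Y$ is stationary.

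Let $U$ be tangent, and let $v_k$ be the sum of the upper and lower halves of its $k$-th column. The $k$-th entry of $v_k$ is zero, so $v_k^\intercal Mv_k\ge0$ by the Cauchy-Schwarz inequality. Hence $\langle U,XU\rangle=\tau\sum_kv_k^\intercal Mv_k\ge0$. By (2.1) and Lemma 2.1(iii), $Y$ is a local minimizer.

The matrix $X':=J-YY^\intercal+N+4I$ differs from $J-G$ by a diagonal matrix. It annihilates $\mathbf 1$. It has eigenvalue $2$ on the vectors $(v,-v)$, and eigenvalue $2\tau(p-1)+4$ on the vectors $(v,v)$ with $v\perp\mathbf 1$. Lemma 2.1(i) gives $\Pi(G)=J$. Since $J$ has rank one and $YY^\intercal\ne J$, the local minimizer $Y$ is spurious. ∎

## 5. The ADMM subproblem.

The SDP considered in [11] is

$$\text{(DSDP)}\qquad\inf_y\ b^\intercal y\quad\text{s.t.}\quad S=\mathcal A^*(y)-C\in\mathcal M,$$

with $\mathcal A\mathcal A^*$ invertible. Put $D=\mathcal A^*((\mathcal A\mathcal A^*)^{-1}b)$. Given $y^k$, a multiplier $\widetilde X^k$, and a penalty $\sigma_k>0$, the subproblem (Sub-$k$) minimizes

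$$\langle D,S+C\rangle-\langle\widetilde X^k,\mathcal A^*(y^k)-S-C\rangle+\frac{\sigma_k}2\|\mathcal A^*(y^k)-S-C\|^2$$

over $S=YY^\intercal$ with $Y\in\mathcal N_p$. Completing the square turns it into (NCM-$p$) with target

$$G_k=H_k-\operatorname{Diag}(H_k)+I,\qquad H_k=\mathcal A^*(y^k)-C-(D+\widetilde X^k)/\sigma_k.\tag{5.1}$$

By Theorem 4.1, one inertia computation gives a factorization size, $n_+(G_k)+1$, at which the subproblem has no spurious local minimizer.

*Remark* 5.1. The Hessian displayed in [11, Proposition 4.2] has an additional term involving $\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$. That term arises when $y$ is minimized out instead of being fixed at $y^k$. Our results concern (Sub-$k$) as it is defined in [11] and do not cover that variant.

The number $n_+(G_k)$ may be large even when the solution has low rank. The next theorem shows that sufficiently small positive eigenvalues are harmless, provided that they do not raise the rank of the solution.

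THEOREM 5.2. *Let $S^\star\in\mathcal M$ have rank $r$. Suppose that $p\ge r+2$, or that $p=r+1$ and $S^\star$ is not exceptional. Then there is $\varepsilon>0$ with the following property. If $\|G-S^\star\|<\varepsilon$ and $\operatorname{rank}\Pi(G)=r$, then every second-order critical point $Y$ of* (NCM-$p$) *satisfies $YY^\intercal=\Pi(G)$.*

The proof uses a gap estimate for stationary points.

LEMMA 5.3. *Let $\gamma$ be the smallest positive eigenvalue of $\widehat S=\Pi(G)$. If $Y$ is stationary and $S=YY^\intercal\ne\widehat S$, then $\lambda_{\min}(X)\le-\gamma$.*

*Proof.* The projection satisfies $\langle\widehat S-G,S-\widehat S\rangle\ge0$. Since $S-\widehat S$ has zero diagonal and $XS=0$,

$$\|S-\widehat S\|^2\le\langle S-G,S-\widehat S\rangle=-\langle X,\widehat S\rangle.$$

Let $V$ be the orthogonal projector onto $\ker S$. Then $X=VXV$ and $\lambda_{\min}(X)\le0$. The right-hand side is therefore at most $|\lambda_{\min}(X)|\operatorname{Tr}(V\widehat SV)$. From $\gamma\widehat S\preceq\widehat S^2$ we get

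$$\gamma\operatorname{Tr}(V\widehat SV)\le\|\widehat SV\|^2=\|(\widehat S-S)V\|^2\le\|S-\widehat S\|^2.$$

Combining these estimates proves the lemma. ∎

*Proof of Theorem 5.2.* Otherwise there are targets $G_\nu\to S^\star$ with $\operatorname{rank}\Pi(G_\nu)=r$, and second-order critical points $Y_\nu$ with $Y_\nu Y_\nu^\intercal\ne\Pi(G_\nu)$. By compactness we may assume that $Y_\nu\to Y$.

The gradient, the Hessian, and the tangent space vary continuously. So $Y$ is second-order critical for the target $S^\star$, and Theorem 4.1 gives $YY^\intercal=S^\star$. The matrices $X_\nu$ associated with $(Y_\nu,G_\nu)$ therefore tend to zero.

On the other hand, $\Pi(G_\nu)\to S^\star$, and all these matrices have rank $r$. Their smallest positive eigenvalues thus stay bounded away from zero. This contradicts Lemma 5.3. ∎

A KKT point $(S^\star,y^\star,X^\star,z^\star)$ of (DSDP) satisfies $S^\star=\mathcal A^*(y^\star)-C$, $X^\star\succeq0$, and $X^\star S^\star=0$. The corresponding ADMM multiplier $\widetilde X^\star$ is $X^\star-D$ plus the diagonal matrix with diagonal $z^\star$.

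COROLLARY 5.4. *Consider a KKT point of* (DSDP) *with $\operatorname{rank}S^\star=r$ and $\operatorname{rank}X^\star=n-r$, and let $p$ be as in Theorem 5.2. For every sufficiently large $\sigma$, there is a neighborhood of $(y^\star,\widetilde X^\star)$ with the following property. If $\sigma_k=\sigma$ and $(y^k,\widetilde X^k)$ lies in this neighborhood, then every second-order critical point $Y$ of* (Sub-$k$) *satisfies $YY^\intercal=\Pi(G_k)$.*

*Proof.* At $(y^\star,\widetilde X^\star)$, the target (5.1) is

$$G^\star=S^\star-\big(X^\star-\operatorname{Diag}(X^\star)\big)/\sigma.$$

It is within $\varepsilon$ of $S^\star$ once $\sigma>\|X^\star\|/\varepsilon$. By Lemma 2.1(i), $\Pi(G^\star)=S^\star$, with certificate $X=X^\star/\sigma$.

Both $\Pi(G)$ and its certificate depend continuously on $G$. Near $G^\star$, their ranks are therefore at least $r$ and $n-r$. Their product is zero, so $\operatorname{rank}\Pi(G)=r$. Now apply Theorem 5.2. ∎

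*Remark* 5.5. A rank-one correlation matrix is exceptional exactly when three divides $n$. The dense second-order relaxation of a binary quadratic program in $q$ variables [11, Section 6.1] has $n=1+q(q+1)/2$, which is never divisible by three. For a strictly complementary rank-one solution of that relaxation, Corollary 5.4 therefore applies with $p=2$.

For general SDPs the lower bound on $\sigma$ cannot be dropped. The matrix $G$ of Proposition 4.3 is the target $G^\star$, at $\sigma=1$, for the problem of minimizing $\langle X',S\rangle$ over $\mathcal M$.

## 6. The squared stress.

Let $\Delta$ be a symmetric $n\times n$ matrix with zero diagonal. The unweighted squared stress on the complete graph is

$$g(Y):=\frac18\sum_{i<j}\big(\|y_i-y_j\|^2-\Delta_{ij}\big)^2,\qquad Y\in\mathbb R^{n\times p}.$$

Let $\ell$ be the value of $n_+$ for the form $-\frac12x^\intercal\Delta x$ on $\mathbf 1^\perp$. If $\Delta$ lists the squared distances of a point configuration, then $\ell$ is the dimension of its affine hull.

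THEOREM 6.1. *The rows of every second-order critical point of $g$ have an affine hull of dimension at most $\ell$. If $p\ge\ell+1$, then every second-order critical point of $g$ is a global minimizer.*

*Proof.* Translate so that $Y^\intercal\mathbf 1=0$. Keep $F=Y^\intercal Y$, and now define

$$R_{ij}=\|y_i-y_j\|^2-\Delta_{ij},\qquad\mu_i=-\tfrac12\sum_jR_{ij},\qquad X=-\tfrac12R-\Lambda,$$

where $\Lambda$ is diagonal with entries $\mu_i$. Then $X\mathbf 1=0$ and $X_{ii}=-\mu_i$. The gradient of $g$ is $XY$, and its Hessian form is

$$Q(U)=\langle U,XU\rangle+\sum_{i<j}\big((y_i-y_j)^\intercal(u_i-u_j)\big)^2.\tag{6.1}$$

In particular,

$$Q(e_iu^\intercal)=u^\intercal(F-\mu_iI)u+n(y_i^\intercal u)^2.\tag{6.2}$$

For $x\perp\mathbf 1$, the definition of $R$ gives

$$-\tfrac12x^\intercal\Delta x=\|Y^\intercal x\|^2-x^\intercal(X+\Lambda)x.\tag{6.3}$$

To prove the first assertion, delete zero columns after a rotation, and suppose that $\operatorname{rank}Y=p>\ell$. If all $\mu_j\le0$, then (6.3) is positive definite on the range of $Y$, a contradiction. So $\mu:=\max_j\mu_j>0$. Define $\Gamma$ and $E$ as in Lemma 3.2. Equation (6.2) gives (3.1).

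Fix $i\in\Gamma$, and put $\phi=Yw-\frac tn\mathbf 1$ and $x=\phi+te_i$. Then $x\perp\mathbf 1$ and $X\phi=0$. By (6.3),

$$-\tfrac12x^\intercal\Delta x=\|Fw+ty_i\|^2+\sum_j(\mu-\mu_j)\phi_j^2-\mu\|\phi\|^2-2\mu t\phi_i.$$

Substitute $\|\phi\|^2=w^\intercal Fw+t^2/n$ and $\phi_j=y_j^\intercal w-t/n$. The right-hand side becomes $q(w,t)$ with $\kappa=1/n$. So $n_+(q)\le\ell<p$, and Lemma 3.2 shows that $E$ contains a plane $P$.

As in Step 2 of the proof of Theorem 3.1, choose $i,j\in\Gamma$ and linearly independent unit vectors $u,u'\in P$ with

$$u^\intercal y_i=0,\qquad u^\intercal y_j\ne0,\qquad u'^\intercal y_j=0,\qquad u'^\intercal y_i\ne0.$$

By (6.2), $Q(e_iu^\intercal)=0$, so $e_iu^\intercal$ lies in the kernel of the positive semidefinite form $Q$. Pairing it with $e_jv^\intercal$ for arbitrary $v$ gives

$$X_{ij}u+(u^\intercal y_j)(y_i-y_j)=0.$$

Thus the nonzero vector $y_i-y_j$ is parallel to $u$. Exchanging the roles of $i$ and $j$ shows that it is also parallel to $u'$. This contradiction proves the first assertion.

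Finally, let $p\ge\ell+1$. A centered second-order critical point then satisfies $Yw=0$ for some $w\ne0$. Taking $U=xw^\intercal$ in (6.1) gives $X\succeq0$. The function $g$ is convex in $S=YY^\intercal$, with gradient $X/2$, and $XS=0$. Hence $S$ minimizes it over all positive semidefinite matrices. ∎

The examples in [5, 10] show that $\ell+1$ cannot be replaced by $\ell$ in general.

## 7. Conclusions and future work.

One column beyond the number of positive eigenvalues of the target removes every spurious local minimizer of the factorized nearest correlation matrix problem, and in general this column is needed. Three questions remain open.

- The radius $\varepsilon$ in Theorem 5.2 comes from compactness. A quantitative version of Lemma 3.2 might give an explicit penalty in Corollary 5.4.
- The variant in Remark 5.1 penalizes the distance to an affine subspace instead of the distance to a point. We do not know what should replace $n_+(G)$ there.
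- The sharp threshold for identity-block diagonal constraints, which arise in orthogonal synchronization, is not determined by our argument.
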